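\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\title{\bf Spectrahedra with an Even Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The algebraic boundary of a general spectrahedron of degree $n$ in $3$-space has
$\binom{n+1}{3}$ nodes. Its type records how many of them are real and how many lie on the
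spectrahedron. The possible types were known for $n\le 5$. We determine them in every degree
in which the number of nodes is even, that is, for all $n\not\equiv 2 \pmod 4$. In each of these
degrees, all nodes can lie on the spectrahedron. In the remaining degrees we come within $n/2$ of
that bound. The construction starts from a Jacobi matrix over a polygon and needs no computer.
\end{abstract}

\section{Introduction}

A three-dimensional spectrahedron is described by a \emph{pencil}
\[ A(x)\,=\,A_0x_0+A_1x_1+A_2x_2+A_3x_3 \]
of real symmetric $n\times n$-matrices that is positive definite at some point. The spectrahedron
consists of the points of $\R\PP^3$ where $A(x)$ is semidefinite, and $n$ is its \emph{degree}. Its
boundary lies on the \emph{symmetroid} $\{\det A(x)=0\}\subset\C\PP^3$. For a general pencil, the
singular locus of this surface consists of
\[ N_n\,=\,\binom{n+1}{3} \]
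nodes, at each of which $A(x)$ has corank $2$; see \cite{HT,ORSV}. Such pencils and their
spectrahedra are called \emph{transversal}. The \emph{type} of a transversal spectrahedron is the
pair $(\rho,\sigma)$, where $\rho$ counts the real nodes and $\sigma$ counts the semidefinite ones.
We write $\tau=\rho-\sigma$ for the number of indefinite real nodes.

Cubic spectrahedra have type $(2,2)$ or $(4,4)$. Degtyarev and Itenberg \cite{DI} showed with the
help of K3 surfaces that quartics come in twenty types. Ottem, Ranestad, Sturmfels and Vinzant
\cite[Theorem~1.1]{ORSV} reproved this by projecting from a node and listing twenty pencils.
Brysiewicz, Kozhasov and Kummer \cite{BKK} found the $65$ quintic types by a certified numerical
search. They also proved the following restrictions in all degrees. The last one comes from the
crossing theorem of Friedland, Robbin and Sylvester \cite{FRS}.

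\begin{proposition}[{\cite[Corollary 2.10]{BKK}}]\label{prop:nec}
The type of a transversal spectrahedron of degree $n\ge3$ satisfies $0\le\sigma\le\rho\le N_n$, with
$\sigma$ even and $\rho\equiv N_n \pmod 2$. If $\rho=0$, then $n\equiv 0,\pm1\pmod 8$.
\end{proposition}

These conditions are sufficient for $n=4$ and $n=5$. In higher degree, it is known that $\rho=N_n$
occurs \cite[Proposition 5.2]{BKL}, that $\sigma=0$ occurs \cite[Lemma 2.5]{BKK}, and that $\rho=0$
occurs when it is allowed \cite{FRS}. To our knowledge, the list of types has not been determined for
any $n\ge 6$. Our main result does so whenever $N_n$ is even.

\begin{theorem}\label{thm:main}
Let $n\ge4$ be odd or divisible by $4$. A pair $(\rho,\sigma)$ is the type of a transversal
spectrahedron of degree $n$ if and only if $\rho$ and $\sigma$ are even,
$0\le\sigma\le\rho\le\binom{n+1}{3}$, and $\rho\ge2$ in case $n\equiv3,4,5\pmod 8$.
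\end{theorem}

The case $n=4$ is the Degtyarev--Itenberg theorem, which we quote. Our proof covers the degrees
$n\ge5$, so it includes a derivation of the quintic list by hand. The next three cases give $435$
types of septics, $946$ types of octics and $1891$ types in degree nine. Since $\sigma$ is always
even, we also obtain the following.

\begin{corollary}
For $n\ge3$, there is a transversal spectrahedron of degree $n$ with all $\binom{n+1}{3}$ nodes on
its boundary if and only if $n\not\equiv2\pmod4$.
\end{corollary}

For $n\equiv2\pmod 4$ we do not have a full classification. Here the construction gives:

\begin{theorem}\label{thm:two}
Let $n\ge6$ and $n\equiv2\pmod4$. The type $(N_n,\sigma)$ occurs for every even $\sigma$ with
$0\le\sigma\le N_n-n/2+2$. In particular, the largest number of nodes on a transversal sextic
spectrahedron is $34$.
\end{theorem}

A pencil has only $O(n^2)$ coefficients, so its $N_n$ nodes cannot be placed one by one. Our proof
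is a geometric realization of the identities
\begin{equation}\label{eq:count}
N_{2m+1}\,=\,4\,(1^2+2^2+\cdots+m^2),\qquad N_{2m+2}\,=\,N_{2m+1}+\binom{2m+2}{2}.
\end{equation}
We start from a prism with $m$ walls and put $j^2$ points, called \emph{seeds}, on the $j$th wall.
Each seed then splits into four nodes. In even degree, the remaining nodes appear near a cross-section
of the prism.

Some ingredients have precedents. Perturbing reducible varieties with successively smaller parameters
goes back to Harnack and Hilbert. A reducible quintic symmetroid with five semidefinite points of
multiplicity four appears in \cite[Remark 2.9]{BKK}. The splitting of a seed is modeled on the four
zeros of $\zeta^2+\eta\bar\zeta$, known in physics as trigonal warping \cite{MF}. Pencils built from
quaternion multiplication, which we use for small $\rho$, come from \cite{ALP,FRS}.

Section \ref{sec:sum} locates nodes on a perturbed direct sum of two pencils. Section \ref{sec:jacobi}
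constructs the seeds, and Section \ref{sec:four} turns them into nodes. Section \ref{sec:few} supplies
spectrahedra with few real nodes. Both theorems are proved in Section \ref{sec:census}.

\section{Perturbing a Direct Sum}\label{sec:sum}

Suppose that $A(p)$ has corank $2$. Then some principal submatrix of size $n-2$ is invertible near
$p$, and its Schur complement is a symmetric $2\times2$-matrix that vanishes at $p$. We call $p$ a
\emph{regular node} if the three entries of this matrix are local coordinates at $p$. This says that
the pencil meets the locus of matrices of corank $2$ transversally.

\begin{lemma}\label{lem:stable}
Let $A$ be a real pencil of size $n$ that is positive definite somewhere. Let $\mathcal N$ be a set
of regular nodes, of which $\rho$ are real and $\sigma$ are semidefinite. Suppose that
$|\mathcal N|=N_n$, or that $\mathcal N$ contains all real points of corank at least $2$. Then the
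type $(\rho,\sigma)$ occurs in degree $n$.
\end{lemma}

\begin{proof}
Take a real transversal pencil close to $A$. It has exactly one node near each point of $\mathcal N$,
and reality and signature are preserved. In the first case there are no further nodes. In the second
case there are no further real nodes, as $\R\PP^3$ is compact.
\end{proof}

From now on we work in the chart $x_0=1$. Let $B$, $U$, $W$ be square matrices of real linear forms,
indexed by $0,1,\ldots,m$, with $B$ symmetric and $U$ skew-symmetric. Let $\mu$ be a real linear form,
and let $e_0,\ldots,e_m$ be the unit vectors. For $n=2m+2$ we set
\begin{equation}\label{eq:pencil}
A_\kappa\,=\,\begin{bmatrix} B&\kappa U+\kappa^2W\\ (\kappa U+\kappa^2W)^T& B+\mu\, e_0e_0^T\end{bmatrix}.
\end{equation}
For $n=2m+1$ we delete the row and the column that contain $\mu$.

Fix an index $j$, and consider the open set where $B$ becomes invertible after removing row and
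column $j$. Let $\Gamma$ be that inverse, padded with zeros in row and column $j$. The vector
$v=e_j-\Gamma Be_j$ satisfies $v_j=1$ and $Bv=ye_j$ for a function $y$. We put
\[
P=e_0^T\Gamma Uv,\qquad Q=v^TWv,\qquad
\omega=\begin{cases}1/\Gamma_{00}& n\text{ odd},\\ \mu/(1+\mu\Gamma_{00})& n\text{ even}.\end{cases}
\]
A solution of a square system of equations is \emph{simple} if the Jacobian matrix is invertible there.

\begin{proposition}\label{prop:sum}
Let $p$ be a point with one of the following properties.
\begin{itemize}
\item[(a)] For one choice of sign, $p$ is a simple solution of $y=v_0=Q\pm\omega P^2=0$, and
$\omega$ and $P$ are defined and non-zero at $p$.
\item[(b)] The size $n$ is even, $p$ is a simple solution of $y=\mu=Q=0$, and $v_0(p)\ne0$.
\end{itemize}
Then, for small $\kappa>0$, the pencil $A_\kappa$ has a regular node that tends to $p$ as
$\kappa\to0$. This node is real if and only if $p$ is real.
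\end{proposition}

\begin{proof}
Let $\Gamma',v',y'$ be the objects $\Gamma,v,y$ for the lower right block of $A_\kappa$. For odd $n$
we pad them with zeros in position $0$. The formula for the inverse of a rank-one update gives
\[ \Gamma'=\Gamma-\omega\,\Gamma e_0e_0^T\Gamma,\qquad v'=v-\omega v_0\,\Gamma e_0,\qquad y'=y+\omega v_0^2 . \]
Here the odd case is the limit $\mu\to\infty$. Since $U$ is skew-symmetric, $v^TUv'=\omega v_0P$.
Hence the Schur complement of $A_\kappa$ on the two coordinates with index $j$ has the entries
\begin{align*}
a_{11}&=y-\kappa^2(Uv)^T\Gamma'(Uv)+O(\kappa^3),\\
a_{22}&=y+\omega v_0^2-\kappa^2(Uv')^T\Gamma(Uv')+O(\kappa^3),\\
a_{12}&=\kappa\,\omega v_0P+\kappa^2v^TWv'+O(\kappa^3).
\end{align*}
In case (a), extend $y,v_0$ to local coordinates and substitute $v_0=\kappa X$. The functions
$a_{11}$, $(a_{22}-a_{11})/\kappa^2$ and $a_{12}/\kappa^2$ are then analytic at $\kappa=0$, where they
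equal
\[ y,\qquad \omega\,(X^2-P^2),\qquad \omega XP+Q . \]
This system has a simple solution given by $p$ and $X=\pm P(p)$. In case (b), extend $y,\mu$ to local
coordinates and substitute $\mu=\kappa X$. Now $a_{11}$, $(a_{22}-a_{11})/\kappa$ and
$a_{12}/\kappa^2$ specialize to $y$, $Xv_0^2$ and $Xv_0P+Q$, with a simple solution given by $p$ and
$X=0$. In both cases the implicit function theorem applies, over $\R$ if $p$ is real.
\end{proof}

\section{Jacobi Matrices over a Polygon}\label{sec:jacobi}

Fix $m\ge2$ and put $r=\lceil m/2\rceil$. We use affine coordinates $(u,h,z)$ and call the plane $z=0$
the \emph{floor}. For $j=1,\ldots,m$ let
\[ L_j\,=\,h-2ju+j^2 . \]
On the floor, $L_j=0$ is the tangent to the parabola $h=u^2$ at $q_j=(j,j^2)$. As $L_i(q_j)=(i-j)^2$,
the point $q_j$ is interior to an edge of the unbounded polygon $\{L_1,\ldots,L_m\ge0\}$. Our prism is
the vertical prism over this polygon.

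\begin{defn}
A \emph{Jacobi pair} consists of real symmetric $2r\times2r$-matrices $R$ and $H$ of linear forms,
where $R$ is tridiagonal and each $\ell_j:=R_{j,j+1}$ is a positive multiple of $L_j$. Write $R_{[j]}$
and $H_{[j]}$ for the leading $j\times j$-submatrices. For $1\le j\le m$, let $Z_j$ be the curve
$\{L_j=\det R_{[j]}=0\}$ with the planes $L_i=0$, $i\neq j$, removed. Along $Z_j$, the kernel of
$R_{[j]}$ is spanned by a unique vector $\xi$ with $\xi_1=1$. We set
\[ \psi\,=\,\xi^TH_{[j]}\,\xi . \]
A \emph{seed} is a smooth point of the scheme $Z_j$ at which $\psi$ has a simple zero.
\end{defn}

We build $R$ from conics near the parabola. For an interval $I\subseteq\{1,\ldots,m\}$ and a small
number $\delta>0$, let
\[ f_{I,\delta}\,=\,h-u^2+\delta\,\bigl(u-\min I+\tfrac12\bigr)\bigl(\max I+\tfrac12-u\bigr). \]
On the line $L_j=0$ we have $h-u^2=-(u-j)^2$. So $f_{I,\delta}$ has two simple zeros on that line, at
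distance of order $\sqrt\delta$ from $q_j$. If $j\in I$, they are real and on opposite sides of $q_j$,
and $f_{I,\delta}$ is positive exactly between them. Otherwise they are not real, and $f_{I,\delta}$ is
negative on the line.

For $a=1,\ldots,r$ choose intervals $I_a$ and $J_a$ containing $2a-1$, and put $f_a=f_{I_a,\delta_a}$
and $g_a=f_{J_a,\delta'_a}$. We allow two kinds of \emph{data}. The symbol $\ll$ means that each number
is sufficiently small in terms of those to its right.
\begin{itemize}
\item[(A)] All $I_a$ equal $\{2a-1\}$, and
$\delta_1\ll\cdots\ll\delta_r\ll\delta'_1\ll\cdots\ll\delta'_r\ll1$.
\item[(B)] We have $I_a=J_a$ for all $a$. If $a<b$, then each $j\in I_a$ with $j\ge 2b-1$ lies in $I_b$.
Moreover, $\delta'_1\ll\cdots\ll\delta'_r\ll\delta_1\ll\cdots\ll\delta_r\ll1$.
\end{itemize}
In either case, no two of the $2r$ conics meet on a line $L_j=0$. The conic $f_a$ meets $L_{2a-1}=0$ in
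two real points. Taking suitable equations $\alpha_a,\beta_a$ of the tangents at these points, we get
\[ f_a=\det K_a,\qquad K_a=\begin{bmatrix}\alpha_a&\ell_{2a-1}\\ \ell_{2a-1}&\beta_a\end{bmatrix}, \]
where $\ell_{2a-1}$ is a positive multiple of $L_{2a-1}$.

\begin{proposition}\label{prop:seeds}
For data of kind {\rm(A)} or {\rm(B)}, there are Jacobi pairs such that $R|_{z=0}$ is arbitrarily
close to $K_1\oplus\cdots\oplus K_r$ and the following holds.
\begin{enumerate}
\item Each curve $Z_j$ carries $j^2$ seeds with $z\ne0$ and $(u,h)$ near $q_j$. The real ones have $z>0$.
\item The total number of real points among these seeds is
\begin{equation}\label{eq:c}
c\;=\;r\,+\,4\sum_{a=1}^r\#\{j\in J_a: j\ge2a\}\,+\,4\sum_{a=1}^r\;\sum_{j\in I_a,\,j\ge2a}(j-2a).
\end{equation}
\item The function $\psi$ does not vanish where $Z_j$ meets the floor.
\end{enumerate}
If $I_a=\{2a-1\}$ for all $a$, then all of this can also be achieved with $c=r+2$.
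\end{proposition}

\begin{proof}
We first solve the system
\begin{equation}\label{eq:system}
L_j=0,\qquad R_{[j]}\,\xi=0,\qquad \xi^TH_{[j]}\,\xi=0\qquad\text{in }\ \C^3\times\C\PP^{j-1}
\end{equation}
for a block diagonal matrix $R=R_1\oplus\cdots\oplus R_r$.

\smallskip\noindent\emph{The blocks.}
Write points of the floor as vectors $x=(1,u,h)$, and regard $f_a$ and $K_a$ as homogeneous in $x$.
Let $p_a$ be one of the two zeros of $g_a$ on $L_{2a-1}=0$. The number $f_a(p_a)$ is negative for (A)
and positive for (B). Choose generic numbers $t_a$ of this same sign with $|t_1|\ll\cdots\ll|t_r|$, and
put
\[ R_a\,=\,K_a(x-t_az\,p_a). \]
The off-diagonal entry is still $\ell_{2a-1}$. The three entries of $R_a$ generate the ideal of the
point $(p_a,1/t_a)$, where $g_a$ vanishes. So there is a real symmetric matrix $H_a$ of linear forms
with $\tr(H_a\adj R_a)=g_a$. Where $R_a$ has rank one and kernel vector $\xi$, the function
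$\xi^TH_a\xi$ is a unit times $g_a$. We take $H_1,\ldots,H_r$ as the diagonal blocks of $H$.

The matrix $R_{[j]}$ consists of the \emph{full} blocks $R_a$ with $2a\le j$ and, if $j=2a-1$, of the
\emph{half} block $\alpha_a(x-t_az\,p_a)$. Let $x$ be a point of $L_j=0$ near $q_j$ with $f_a(x)\neq0$.
We determine the heights $z$ at which block $a$ is singular over $x$. For a full block, $y=t_az$ solves
\begin{equation}\label{eq:heights}
f_a(x)-2y\,f_a(x,p_a)+y^2f_a(p_a)=0 ,
\end{equation}
where the polar form $2f_a(x,p_a)$ is close to $(j-2a+1)^2$, while $f_a(x)$ and $f_a(p_a)$ are small.
So there are two distinct non-zero heights. They are real if $x$ is real, and positive if moreover
$f_a(x)f_a(p_a)>0$. For a half block there is one non-zero height, given by
\begin{equation}\label{eq:half}
t_az\,=\,\alpha_a(x)/\alpha_a(p_a).
\end{equation}

\noindent\emph{Solutions in one block.}
Let block $a$ be full. The two zeros of $g_a$ on $L_j=0$, each with two heights, give four points.
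They are real if and only if $j\in J_a$. In that case $f_a(x)$ has the sign of $f_a(p_a)$, so $z>0$.

Let block $a$ be a half block. On the line where it vanishes in the plane $L_j=0$, we have
$g_a=(H_a)_{11}(R_a)_{22}$, and the second factor vanishes only over $p_a$. So $(H_a)_{11}$ has a simple
real zero over the other zero $x$ of $g_a$. For (B), the points $x$ and $p_a$ lie between the zeros of
$f_a$. For (A), they lie on opposite sides of both. Thus \eqref{eq:half} gives $z>0$ in either case.

Since $z\ne0$ and the $t_b$ are generic, no other block is singular at these points. Hence each of them
gives a simple solution of \eqref{eq:system}, whatever the off-diagonal blocks of $H$ are.

\smallskip\noindent\emph{Solutions in two blocks.}
Consider blocks $a<b$ of $R_{[j]}$, and use $t_bz$ as vertical coordinate. As $t_a/t_b\to0$, the
equation $\det R_a=0$ becomes $f_a(x)=0$. So, in the plane $L_j=0$, the determinantal curves of the two
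blocks cross transversally near each zero $x$ of $f_a$, once for each height of block $b$. Summing over
$b>a$ gives $2(j-2a)$ crossings. They are real if and only if $j\in I_a$. This happens only for (B), and
then $j\in I_b$, so $x$ lies between the zeros of $f_b$. By \eqref{eq:heights} and \eqref{eq:half}, the
real crossings have $z>0$.

By genericity, no third block is singular at a crossing. The kernel of $R_{[j]}$ is spanned by vectors
$\xi'$ and $\xi''$ in the blocks $a$ and $b$. The first coordinate of each within its block is non-zero,
since the off-diagonal entry of a full block is non-zero here. As $g_a$ and $g_b$ do not vanish at the
crossing, neither vector is isotropic for $H_{[j]}$. Now let all entries $H_{2a-1,2b-1}$ with $a\ne b$
equal one large constant, and let the other entries outside the diagonal blocks be zero. Then $H_{[j]}$
has two distinct isotropic lines in the kernel, and they are real at a real crossing. Near these two
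solutions, the equations $L_j=0$ and $R_{[j]}\xi=0$ define the reduced line $\PP(\ker R_{[j]})$, because
the crossing is transversal and $\xi$ has non-zero components in both blocks. So both solutions are simple.

\smallskip\noindent\emph{Conclusion.}
We have found $\sum_{2a\le j}4(j-2a+1)$ simple solutions, and one more if $j$ is odd. This makes $j^2$,
and \eqref{eq:c} counts the real ones. Now insert small positive multiples $\ell_{2a}$ of $L_{2a}$ in the
positions $(2a,2a+1)$ and $(2a+1,2a)$ of $R$. This gives a Jacobi pair, and the simple solutions persist.
The kernel of $R_{[j]}$ at each of them is now one-dimensional. So they give $j^2$ distinct seeds, and a
seed is real exactly when the solution is. Statement 3 holds by continuity, since $g_a$ does not vanish
at the zeros of $f_a$ on $L_j=0$.

For the last claim, start from (A) with $J_a=\{2a-1\}$. In $g_1$, replace $\max J_1+\frac12$ by the
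number near $2$ for which $g_1$ is tangent to $L_2=0$. Four non-real solutions are thereby replaced by
two real double solutions with $z>0$. Add $\chi\cdot{\rm Id}$ to $H_1$, where $\chi$ is a small linear
form. The sign of $\chi$ at a double solution decides whether it splits into a real or a non-real pair.
We choose these signs so as to get one pair of each kind, and continue as before.
\end{proof}

\section{Four Nodes from Each Seed}\label{sec:four}

Let $n=2m+1$ or $n=2m+2$, and fix a Jacobi pair from Proposition \ref{prop:seeds}. By ``seeds'' we now
mean those listed there. If $m$ is even, we add a last row and column to $R$, with diagonal entry
$u-\frac54$ and with off-diagonal entry $\ell_m$ a small positive multiple of $L_m$. Thus $R$ always has
size $m+1$.

Let $\ell_0,\mu,\nu$ be real linear forms and $\eta>0$. We define matrices $T$ and $T'$ indexed by
$0,\ldots,m$. Column $0$ of $T$ is $\ell_0e_0$, and $T_{ik}=R_{i+1,k}$ for $k\ge1$. So $T$ is upper
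triangular, with diagonal $\ell_0,\ell_1,\ldots,\ell_m$. For $1\le i\le k\le m$, let $T'_{i-1,k}$ be the
coefficient of $\xi_i\xi_k$ in the quadratic form $\xi^TH\xi$. All other entries of $T'$ are zero. In the
pencil \eqref{eq:pencil} we take
\begin{gather*}
B_{ik}=B_{ki}=\eps^{k-i}\,T_{ik},\qquad U_{ik}=-U_{ki}=\eps^{k-i}\,T'_{ik}\qquad (0\le i\le k\le m),\\
W_{ik}=\eps^{i+k}\,(\eta H+\eta^2\nu\,e_1e_1^T)_{ik}\qquad(1\le i,k\le m),
\end{gather*}
with row and column $0$ of $W$ equal to zero. The parameters are chosen in the order
$\kappa\ll\eps\ll\eta\ll1$. Put
\[ w=\ell_0\quad(n\text{ odd}),\qquad\qquad w=\ell_0(\ell_0+\mu)/\mu\quad(n\text{ even}). \]
The next lemma is the reason for working with a symmetric matrix $R$. It shows that the same function
$\psi$ governs both $P$ and $Q$.

\begin{lemma}\label{lem:limit}
Let $p$ be a smooth point of $Z_j$ at which $\psi$ and the linear forms occurring in $w$ are non-zero.
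Suppose that $p$ is a simple zero on $Z_j$ of one of the functions
\begin{equation}\label{eq:key}
\psi^2\,\pm\,w\,(\eta\psi+\eta^2\nu).
\end{equation}
Then, for small $\eps>0$, some point near $p$ satisfies Proposition \ref{prop:sum}(a). It is real if and
only if $p$ is.
\end{lemma}

\begin{proof}
Let $\Delta=\diag(1,\eps,\ldots,\eps^m)$. As $\eps\to0$, we have $\Delta B\Delta^{-1}\to T$ and
$\Delta U\Delta^{-1}\to T'$. Near $p$, only $\ell_j$ vanishes on the diagonal of $T$. Hence
$\Delta\Gamma\Delta^{-1}$ tends to the corresponding padded inverse $\Gamma_T$ for $T$. It follows that
$y\to\ell_j$, $\Gamma_{00}\to1/\ell_0$ and $\omega\to\ell_0^2/w$. The vector $\eps^{-j}\Delta v$ tends to
the vector $\hat v$ with $\hat v_j=1$ and $T\hat v=\ell_je_j$. We have $\hat v_i=0$ for $i>j$, and
Cramer's rule gives
\begin{equation}\label{eq:v0}
\hat v_0\,=\,\pm\det R_{[j]}\,/\,(\ell_0\ell_1\cdots\ell_{j-1}).
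\end{equation}
So the curve $y=v_0=0$ tends to $Z_j$. On $Z_j$ we have $(\hat v_1,\ldots,\hat v_j)=\hat v_1\xi$, with
$\hat v_1\neq0$, and therefore
\[ \eps^{-2j}Q\;\longrightarrow\;\hat v_1^2\,(\eta\psi+\eta^2\nu). \]

Next, $\eps^{-j}P\to\pi\,T'\hat v$, where $\pi$ is the row vector $e_0^T\Gamma_T$. Only
$\pi_0,\ldots,\pi_{j-1}$ enter this product. They are determined by $\pi_0=1/\ell_0$ and by
$(\pi T)_k=\sum_{i=1}^j\pi_{i-1}R_{ik}=0$ for $1\le k<j$. Since $R$ is symmetric, the solution on $Z_j$
is $\pi_{i-1}=\xi_i/\ell_0$. By the definition of $T'$, we obtain
\[ \eps^{-j}P\;\longrightarrow\;\hat v_1\,\psi/\ell_0 . \]
Thus, on $Z_j$, the limit of $\eps^{-2j}(Q\pm\omega P^2)$ is a unit times \eqref{eq:key}. All rescaled
functions are analytic at $\eps=0$, so the simple solution persists.
\end{proof}

By Proposition \ref{prop:sum}, such a point $p$ yields a regular node of $A_\kappa$. As $A_\kappa$ is
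close to a diagonal matrix, we have the following \emph{sign rule}. A real node near the plane $\ell_j=0$
is semidefinite if and only if the numbers $\ell_i(p)$ for $i\ne j$, together with $(\ell_0+\mu)(p)$ if
$n$ is even and $j\neq0$, all have the same sign.

\begin{lemma}\label{lem:sweep}
Let $\lambda$ be a general real affine function of $(u,h)$. Let $\sigma',\tau'\ge0$ be even, with
$2c\le\sigma'+\tau'\le4c$. We can choose $\nu$, a form $\mu=Cz$ with $C>0$, and
$\ell_0\equiv\lambda \pmod z$ such that, for small $\eta$, Lemma \ref{lem:limit} applies to four points
near each seed. Of the resulting nodes, $\sigma'$ are semidefinite, $\tau'$ are real and indefinite, and
the others are not real. Moreover, $A_\kappa$ is positive definite somewhere.
\end{lemma}

\begin{proof}
The function $\theta=\lambda/z$ is a general linear function in the affine coordinates $(1,u,h)/z$. So it
separates the real seeds, is non-real at the other seeds, and has non-zero derivative along $Z_j$ at each
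seed. Choose real numbers $s_-<s<s_+$, and write $2s=as_-+a's_+$ with $a,a'>0$ and $a+a'=2$. Define
$\ell_0=\lambda-sz$ and $\nu$ by
\[ \ell_0+4\nu=a\,(\theta-s_-)\,z,\qquad \ell_0-4\nu=a'(\theta-s_+)\,z . \]
For generic $s_-,s,s_+$, none of $\ell_0$, $\nu$, $\ell_0\pm4\nu$ vanishes at a seed. At a real seed,
$|\ell_0|>4|\nu|$ holds exactly when $\theta\notin[s_-,s_+]$. Take $C$ so large that these statements
remain true with $w$ in place of $\ell_0$, and that $\ell_0+\mu>0$ at the real seeds.

Near a seed $p$, use $\psi$ as a coordinate on $Z_j$ and put $\psi=\eta Y$. After division by $\eta^2$,
the functions \eqref{eq:key} tend to
\[ Y^2\,\pm\,w(p)\,\bigl(Y+\nu(p)\bigr), \]
with discriminants $w^2\mp4w\nu$. These have four distinct non-zero roots in total, so we get four points
near $p$. If $p$ is real, then all four are real for $\theta(p)\notin[s_-,s_+]$, and exactly two are real
otherwise. At a real seed on $Z_j$, we have $z>0$ and $\ell_i>0$ for $i\neq0,j$. By the sign rule, its real
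nodes are semidefinite if and only if $\theta(p)>s$.

The numbers $s_-,s,s_+$ cut the real seeds, ordered by $\theta$, into four groups. Their sizes
$c_1,c_2,c_3,c_4\geq 0$ are arbitrary subject to having sum $c$, and we get
\[ \tau'=4c_1+2c_2,\qquad \sigma'=2c_3+4c_4 . \]
This realizes all the required pairs, except those with $\sigma'+\tau'=4c$ and
$\sigma'\equiv\tau'\equiv2\pmod4$.

For these, we let one real seed $p$ contribute two nodes of each kind. Choose $s=\theta(p)$, and let
$s_\pm$ be generic and so close to $s$ that every other real seed gives four real nodes. Then
$\nu(p)\ne0$. Now add $\gamma\eta^2z$ to $\ell_0$, where $\gamma\neq0$ is small and fixed. This does not
affect the limits at the other seeds. Near $p$ put $\psi=\eta^2Y$. Then
$w=\eta^2(bY+b'\gamma)+O(\eta^4)$ with non-zero constants $b,b'$. After division by $\eta^4$, the functions
\eqref{eq:key} tend to
\[ Y^2\,\pm\,\nu(p)\,(bY+b'\gamma). \]
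Each of these has two distinct non-zero real roots. At those roots $bY+b'\gamma=\mp Y^2/\nu(p)$. So $w$,
and hence $\ell_0$, is positive at two of the four points and negative at the other two. Varying $p$
gives the missing pairs.

It remains to find a point where $\ell_0,\ldots,\ell_m$ and $\ell_0+\mu$ are all positive. If $\lambda>0$
at some real seed, there is such a point on the floor. Otherwise $\theta<0$ at all real seeds. We may then
take $s<0$, and an interior point of the prism with $z$ large will do.
\end{proof}

For odd $n$ we have now found $N_n$ regular nodes, by \eqref{eq:count}. Lemma \ref{lem:stable} gives:

\begin{proposition}\label{prop:odd}
Let $n=2m+1\ge5$, and let $c$ be as in Proposition \ref{prop:seeds}. Then every pair of even numbers
$(\rho,\sigma)$ with $0\le\sigma\le\rho$ and $2c\le\rho\le4c$ is a type in degree $n$.
\end{proposition}

Now let $n=2m+2$. The \emph{floor points} are the zeros of $\det R$ on the lines $z=\ell_j=0$, for
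$j=0,\ldots,m$. On the floor, $\det R$ is close to $f_1\cdots f_r$, times $u-\frac54$ if $m$ is even. So,
for general $\lambda$, each of these lines carries $m+1$ distinct floor points, and none of them is on a
second line. Let $R_{(j)}$ be the principal submatrix of $R$ complementary to $R_{[j]}$, and let
$\det R_{[0]}=1$. On the plane $\ell_j=0$ we have
\[ \det R\,=\,\det R_{[j]}\cdot\det R_{(j)} . \]
We give a floor point \emph{weight} $3$ if the first factor vanishes there, and weight $1$ otherwise. The
total weight is $(m+1)^2+2(1+\cdots+m)=\binom n2$.

\begin{lemma}\label{lem:floor}
Let $n$ be even. In Lemma \ref{lem:sweep}, we can modify row $0$ of $W$ so that $A_\kappa$ keeps its nodes
near the seeds and has, near each floor point $p$, as many regular nodes as the weight of $p$. These are
real if and only if $p$ is real, and they obey the sign rule. Altogether this gives $N_n$ regular nodes.
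\end{lemma}

\begin{proof}
At a floor point of weight $3$, the curve $Z_j$ crosses the floor transversally, and $\psi\ell_0\ne0$.
Multiplied by $\mu$, the functions \eqref{eq:key} read
$\mu\psi^2\pm\ell_0(\ell_0+\mu)(\eta\psi+\eta^2\nu)$. For small $\eta>0$, each has a simple zero near the
floor point, with $\mu\ne0$. Lemma \ref{lem:limit} thus gives two nodes.

To get one more node at every floor point, put $b_i=\eps^{-i}R_{i+1,m+1}$ for $0\le i\le m$, and replace
$W$ by $W+\Lambda\,e_0b^T$ with a constant $\Lambda$. This changes $Q$ into $Q+\Lambda\,v_0\,b^Tv$. Nothing
changes on the curve $y=v_0=0$, so all points satisfying Proposition \ref{prop:sum}(a) still do so.

Consider a floor point on $\ell_j=0$. Since $\Delta^{-1}B\Delta\to T^T$, the vector $\eps^j\Delta^{-1}v$
tends to the vector $\check v$ with $\check v_j=1$ and $T^T\check v=\ell_je_j$. It has $\check v_i=0$ for
$i<j$. By Cramer's rule,
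\[ \eps^j\,b^Tv\;\longrightarrow\;\sum_{i\geq j}\check v_iR_{i+1,m+1}\,=\,\pm\det R_{(j)}\,/\,(\ell_{j+1}\cdots\ell_m). \]
Together with \eqref{eq:v0}, this shows that $v_0\,b^Tv$ tends to a unit times $\det R$ on $\ell_j=0$. So,
for small $\eps$, it has a simple zero on the curve $y=\mu=0$ near the floor point. Fix $\eps$ and take
$\Lambda$ large. Then $Q+\Lambda\,v_0\,b^Tv$ also has a simple zero there.

At this zero we have $v_0\ne0$. For weight $1$ this follows from \eqref{eq:v0}. For weight $3$ it holds
because $Q$ does not vanish nearby, as $\eps^{-2j}Q$ is close to $\hat v_1^2(\eta\psi+\eta^2\nu)\neq0$. So
Proposition \ref{prop:sum}(b) applies, with $\kappa$ chosen after $\Lambda$. The last assertion is
\eqref{eq:count}.
\end{proof}

\begin{proposition}\label{prop:even}
Let $n=4r\ge8$, so that $m=2r-1$. Let $c$ be as in Proposition \ref{prop:seeds}, and suppose that either
\begin{enumerate}
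\item $\min I_a=2a-1$ for all $a$, in which case we put $k=4r+6\sum_a(|I_a|-1)$, or
\item $I_a=\{1,\ldots,m\}$ for all $a$, in which case we put $k=\binom n2$.
\end{enumerate}
Then every pair of even numbers $(\rho,\sigma)$ with $0\le\sigma\le\rho$, $\max(\sigma,\tau)\ge k$ and
$2c\le\rho-k\le4c$ is a type in degree $n$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:stable}, \ref{lem:sweep} and \ref{lem:floor}, it suffices to find two functions
$\lambda$ for which the real floor points have total weight $k$. They should all be semidefinite for the
first function and all indefinite for the second. These conditions are open, so we may check them with
$f_1\cdots f_r$ in place of $\det R$ and make $\lambda$ general afterwards. The real floor points on
$\ell_j=0$, for $j\ge1$, lie near $q_j$. They are semidefinite exactly when $\lambda>0$ there.

In case 1, the conic $f_a$ contributes weight $3+1$ on $L_{2a-1}=0$, and weight $3+3$ on each further line
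$L_j=0$ with $j\in I_a$. Take $\lambda=\pm(h+1)$. This line has no real point on the conics.

In case 2, all floor points with $j\ge1$ are real. The function $\lambda=(m+1)^2-h$ is positive at each
$q_j$. Its line meets each conic in two real points, near $u=\pm(m+1)$, where all $L_j$ are positive. The
function $\lambda=-L_1-\delta_0$, for tiny $\delta_0>0$, is negative on the polygon. Its line meets each
conic in two real points near $q_1$, where $L_1<0<L_2$.
\end{proof}

\section{Few Real Nodes}\label{sec:few}

The pencils above have at least $2r$ real nodes. For the remaining types we use quaternions.

\begin{proposition}\label{prop:few}
Let $n\ge7$ and $d=\lfloor n/2\rfloor$. A pair of even numbers $(\rho,\sigma)$ with $0\le\sigma\le\rho$ is a
type in degree $n$ in each of the following cases:
\begin{itemize}
\item[(a)] $n\equiv0,\pm1\pmod8$ and $\rho\le2N_d$;
\item[(b)] $n\equiv3,4,5\pmod8$, $\tau=0$ and $2\le\rho\le4d-6$;
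\item[(c)] $n\equiv3,4,5\pmod8$, $\tau\ge2$ and $\rho\le2N_{d-2}+2$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof $x=(x_1,x_2,x_3)$. In each case we find all real points of corank at least $2$ and apply
Lemma \ref{lem:stable}.

\smallskip
(a) Multiplication by the quaternion $x_1\mathbf i+x_2\mathbf j+x_3\mathbf k$ is given by a real
$4\times4$-matrix. Take a direct sum of copies of it, then delete a column if $n\equiv-1$, or add a zero
row if $n\equiv1$. This gives an $(n-d)\times d$-matrix $G_n(x)$ with $G_n^TG_n=|x|^2\,{\rm Id}$.

We have $d\equiv0,3\pmod4$. Let $M$ be a transversal pencil of size $d$ and type $(N_d,N_d)$. For $d=3,4$
see \cite{ORSV}. For $d\ge7$ use Proposition \ref{prop:odd} or \ref{prop:even}, with
$I_a=J_a=\{1,\ldots,m\}$. In the chart $\tr M=1$, the spectrahedron of $M$ is a convex body $S$. It is not a
polytope, since $\det M$ is irreducible, so it has infinitely many exposed points.

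There are disjoint caps $S\cap\{\alpha\ge0\}$ and $S\cap\{\beta\le0\}$, with non-empty interior and cut off
by generic planes, that contain exactly $\sigma/2$ and $\tau/2$ nodes. Indeed, if both numbers are
positive, we cut off the highest and the lowest nodes in a generic direction. If just one is zero, we do
the same with a direction close to one that exposes a point other than a node. If both are zero, we take
two tiny caps.

Extend $\alpha,\beta$ to linear coordinates $\alpha,\beta,\gamma,\gamma'$ on $\R^4$, and consider the
quadratic cone
\[ \mathcal C\,=\,\{\alpha\ge0,\ \beta\ge0,\ \alpha\beta\ge\delta(\gamma^2+\gamma'^2)\} \]
for small $\delta>0$. The rays of corank at least $2$ in $\mathcal C$ are $\sigma/2$ positive semidefinite
rays and $\tau/2$ negative semidefinite rays, all interior. The interior also contains a positive definite
matrix and a negative definite matrix. After a congruence and a linear change of coordinates, we may assume
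that $\mathcal C=\{x_0\ge|x|\}$ and $M(1,0,0,0)=-{\rm Id}$. Now let
\[ A\,=\,\begin{bmatrix}x_0\,{\rm Id}&G_n(x)\\ G_n(x)^T&M(x_0,2x)\end{bmatrix}. \]
At real points with $x_0=0$, the corank is $n-2d\le1$. For $x_0=1$, the Schur complement of the first block
is $M(1+|x|^2,2x)$. The map $x\mapsto(1+|x|^2,2x)$ sends $\R^3$ into $\mathcal C$. It hits each interior
ray other than the axis exactly twice, and there it is a local diffeomorphism to the space of rays. So $A$
is positive definite somewhere, and its real points of corank at least $2$ are $\sigma$ semidefinite and
$\tau$ indefinite regular nodes.

\smallskip
(b) Consider a pencil
\[ A\,=\,\begin{bmatrix}x_3\,{\rm Id}_2&0&E\\0&x_0\,{\rm Id}&G\\E^T&G^T&M\end{bmatrix}, \]
where $M$ is a pencil of size $d$. The first and last columns of $E$ are $(x_1,2x_2)^T$ and $(-2x_2,x_1)^T$,
and its other columns are zero. The first and last columns of $G$ are zero, and the others form the product
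of $G_{n-4}(x)$ with a constant matrix close to the identity. Let $F$ be the Schur complement of the first
two blocks, for $x_0=1$ and $x_3\ne0$. We can arrange that $F$ is tridiagonal, with
\[
F_{11}=2-x_3-\frac{x_1^2+4x_2^2}{x_3},\qquad F_{dd}=3-2x_3-\frac{x_1^2+4x_2^2}{x_3},
\]
with $F_{ii}=(i+1)^2-|x|^2$ for $1<i<d$, and with $F_{i,i+1}=\eps\chi_i$. Here $\chi_1$ and $\chi_{d-1}$ are
arbitrary affine functions, and every other $\chi_i$ is an arbitrary combination of $1,x_1,x_2,x_3,|x|^2$.

For $\eps=0$, the real symmetroid consists of two ellipsoids in the ball $|x|\le2$, nested spheres around
them, and possibly the plane at infinity. The pencil is positive definite at $(0,0,1)$. Its real points of
corank at least $2$ are the origin and the ellipse $\{x_3=1,\ x_1^2+4x_2^2=1\}$, along which the ellipsoids
cross transversally. At all these points it is semidefinite of corank $2$. So, for small $\eps$, we need
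only look near them.

Near the ellipse, take the Schur complement of $F$ on the indices $1$ and $d$. Its diagonal entries are
close to $F_{11}$ and $F_{dd}$. Its off-diagonal entry is a unit times $\eps^{d-1}\chi_1\cdots\chi_{d-1}$.
If this product has only simple zeros on the ellipse, then the real points of corank $2$ nearby are
regular nodes, one for each zero. A plane can meet the ellipse in $0$ or $2$ points. Since the ellipse is
not a circle, a sphere can meet it in $0$, $2$ or $4$ points. This gives any even number of semidefinite
nodes up to $4+4(d-3)$.

Finally, add $\delta x_0\diag(1,-1)$ to the first block, where $0<\delta\ll\eps$. Near the origin, consider
the Schur complement on that block. Its trace vanishes on a smooth surface tangent to $x_3=0$. Its traceless
part, written as a complex number, is $\delta-(x_1+2ix_2)^2\phi(x)$, where $\phi(0)$ is close to $1/12$. As
$(x_1+2ix_2)\sqrt\phi$ is a complex coordinate on the surface, we get exactly two more real nodes. They are
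regular and semidefinite.

\smallskip
(c) The construction in (b) also works for $d=2$, without the block $G$ and with $\chi_1=1$. It gives a
quartic pencil whose real symmetroid is a compact subset of $\R^3$, with two regular nodes and no other real
points of corank $2$. Take the pencil from (a) of size $n-4$ for the pair $(\rho-2,\sigma)$. It is invertible
and indefinite outside some ball in $\R^3$. Translate and dilate the quartic pencil so that it is positive
definite on this ball. The direct sum of the two pencils has the old real nodes and two new indefinite ones.
\end{proof}

\section{The Census}\label{sec:census}

It remains to check that our constructions leave no gaps. By Proposition \ref{prop:seeds}, with
$I_a=\{2a-1\}$ we can have
\begin{equation}\label{eq:A}
c\;=\;r,\ \ r+2,\ \ r+4,\ \ r+8,\ \ r+12,\ \ldots,\ r+4\lfloor m^2/4\rfloor ,
\end{equation}
where for $m=2,3$ the list stops at its last term $r+4$ or $r+8$.

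For larger $c$ we use a \emph{chain} of data of kind (B). List the pairs $(j,a)$ with $2\le 2a\le j\le m$ by
increasing $j$ and, for fixed $j$, by decreasing $a$. Start with $I_a=\{2a-1\}$ for all $a$, and at step
$(j,a)$ add $j$ to $I_a$. By \eqref{eq:c}, this raises $c$ by $4(j-2a+1)\le4(j-1)$. The chain begins with
$c=r,\,r+4,\,r+12$ and ends with $c=1^2+\cdots+m^2$. Before a step with $j\ge4$, the previous value $c^-$ is
at least $1^2+\cdots+(j-1)^2\ge4(j-1)+2$. After the first three stages we therefore have
\begin{equation}\label{eq:step}
c\,\le\,2c^--2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Proposition \ref{prop:nec}, and the case $n=4$ is in \cite{DI,ORSV}. Let $n\ge5$, and let
$(\rho,\sigma)$ satisfy the conditions of the theorem.

Suppose that $n=2m+1$. By \eqref{eq:A} and \eqref{eq:step}, consecutive available values $c<c'$ satisfy
$c'\le2c+1$. So the intervals $[2c,4c]$ contain all even numbers from $2r$ to $N_n$, and Proposition
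\ref{prop:odd} applies whenever $\rho\ge2r$. For $n=5$ this is every case. For $n\ge7$ we are left with
$\rho\le2r-2\le m-1$, which is covered by Proposition \ref{prop:few}.

Suppose that $n=4r\ge8$. We distinguish three ranges.

First let $\rho\le16r^2-8r$. The values \eqref{eq:A} have $k=n$ in Proposition \ref{prop:even}, and their
intervals $[k+2c,\,k+4c]$ contain all even numbers from $6r$ to $16r^2-8r$. So we are done unless
$\rho\le 6r-2$ or $\sigma,\tau\le n-2$. With $d=2r$, the remaining pairs satisfy $\rho\le4d-4$, and
$\rho\le3d-2$ if $\tau=0$. Proposition \ref{prop:few} covers them, because $2N_d\ge4d-4$ for $d\ge4$, while
$4d-6\ge3d-2$ and $2N_{d-2}+2\ge4d-4$ for $d\ge6$.

Along the chain, $k$ grows in steps of $6$ from $4r$ to $6r^2-2r$, and at the end $4c=\binom n3$. Next let
$16r^2-8r<\rho\le6r^2-2r+\binom n3$. Then $\max(\sigma,\tau)\ge\rho/2\ge k$ at every stage. Take the first
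stage with $\rho\le k+4c$. If it is one of the first three, then
\[ k+2c\,\le\,6r+36\,\le\,16r^2-8r\,<\,\rho . \]
Otherwise $\rho\ge(k-6)+4c^-+2\ge k+2c$ by \eqref{eq:step}. In both cases Proposition \ref{prop:even} applies.

Finally let $\rho>6r^2-2r+\binom n3$. We use case 2 of Proposition \ref{prop:even}, where $4c=\binom n3$ and
$k=\binom n2=8r^2-2r$. Since $n\ge8$, we have $2c\ge k\ge2r^2$. Hence
\[ 4c\,\ge\,\rho-k\,>\,4c-2r^2\,\ge\,2c\,\ge\,k . \]
In particular $\max(\sigma,\tau)\ge k$, and the proposition applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Here $n=2m+2$ with $m$ even. Take $I_a=J_a=\{1,\ldots,m\}$, so that $4c=\binom n3$, and use the two functions
$\lambda$ from case 2 in the proof of Proposition \ref{prop:even}. All floor points are real, and those on
the conics behave as before. There are $m+1$ further floor points, each of weight $1$, near the line
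$u=\frac54$. Along this line we have $L_1<L_2<\cdots<L_m$.

For $\lambda=(m+1)^2-h$, the further points on $\lambda=0$ and on $L_1=0$ are semidefinite. The other $m-1$
have $L_1<0<\lambda$ and are indefinite. By Lemmas \ref{lem:sweep} and \ref{lem:floor}, we obtain
$\rho=N_n$ with every even $\sigma$ from $\binom n2-m+1$ to $N_n-m+1=N_n-n/2+2$.

For $\lambda=-L_1-\delta_0$, all the further points are indefinite. Indeed, $L_1<0<L_2$ on $\lambda=0$, and
$\lambda<0<L_2$ on $L_1=0$, and $L_1<0<\lambda$ on the other lines. We obtain $\rho=N_n$ with every even
$\sigma\le\binom n3$. Since $\binom n3\ge\binom n2$, the two ranges cover all the stated values.

For $n=6$ this reaches $\sigma=34$, the largest even number below $N_6=35$.
\end{proof}

The loss in Theorem \ref{thm:two} comes from the linear factor $u-\frac54$, whose line meets the boundary
of a convex polygon only twice. We do not know whether the conditions of Proposition \ref{prop:nec} are
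also sufficient for $n\equiv2\pmod4$.

\end{document}
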